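# Rank Sketches over Dynamic Datasets: Nearly Tight Space Bounds for Deletion Ratios up to the Key Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The KLL$^\pm$ sketch of Zhao, Maiyya, Wiener, Agrawal, and El Abbadi (PVLDB 2021) approximates quantiles when at least a $1/\alpha$ fraction of the inserted items survive. It stores about $\alpha^{1.5}/\epsilon$ keys, and the necessary dependence on $\alpha$ has remained open. We determine it for $L$-bit keys when $\alpha\le L$ and $2^{-c\sqrt L}\le\epsilon\le c$, for a constant $c>0$. A randomized sketch that answers a rank query with constant probability needs

$$\frac{L+\alpha\cdot\min\{L^{1/4},\,1/\epsilon\}}{\epsilon}$$

bits, and this many suffice. Both statements hold up to factors polylogarithmic in $nL$, where $n\ge\alpha/\epsilon^2$ bounds the stream length. If no key is inserted twice, the factors are polylogarithmic in $L/\epsilon$ at every stream length. Up to these factors, when $\epsilon\le L^{-1/4}$, deletions cost nothing until $\alpha=L^{3/4}$ and have a linear cost from there to $\alpha=L$.

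## 1 INTRODUCTION

Database systems keep quantile summaries of columns that change through insertions and deletions. The keys may be long, as with strings and composite attributes, so storing even one key is a real cost. Insertion-only sketches need about $1/\epsilon$ keys, while the known sketches for unrestricted deletions are considerably larger.

The *bounded deletion* model of Jayaram and Woodruff [7] lies between these cases. It promises that the number of insertions is at most $\alpha$ times the final size. Zhao et al. [14] brought quantiles into this model with KLL$^\pm$. Their work raises two questions. How many deletions can a sketch absorb before it must grow, and how fast must it grow afterwards?

For keys of $L=\log U$ bits, the answers are given by

$$\Phi=\frac{L+\alpha\mu}{\epsilon},\qquad \mu=\min\{L^{1/4},1/\epsilon\}.$$

The contributions of this paper are the following.

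(i) For every $\alpha\ge1$, we give a rank sketch of $\Phi\cdot\mathrm{polylog}(nL)$ bits for streams of at most $n$ updates. Keys may repeat, and insertions and deletions may be interleaved. If no key is inserted twice, $\Phi\cdot\mathrm{polylog}(\alpha L/\epsilon)$ bits suffice for every $n$ (Theorem 1).

(ii) For $\alpha\le L$ and $2^{-c\sqrt L}\le\epsilon\le c$, we prove that every randomized streaming algorithm needs $\Omega(\Phi/\log^4(L/\epsilon))$ bits. This holds even when no key is inserted twice (Theorem 2).

The bounds concern polynomial dependence on $L$, so they are most informative when $\log n=L^{o(1)}$ or, for distinct keys, when $\log(1/\epsilon)=L^{o(1)}$. In that regime, take $\epsilon\le L^{-1/2}$. At $\alpha=L^{3/4}$ the upper bound drops from about $L^{3/2}/\epsilon$ to about $L/\epsilon$. At $\alpha=L$ the lower bound rises from about $L/\epsilon$ to about $L^{5/4}/\epsilon$.

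Unlike KLL$^\pm$, the new sketch reads the bits of its keys. We make no claim about mergeability, update time, or practical performance.

Section 2 defines the problem and reviews earlier work. Section 3 constructs the sketch, Section 4 proves the lower bound, and Section 5 concludes.

## 2 BACKGROUND

### 2.1 Randomized Rank Sketches

Keys are strings in $\{0,1\}^L$, ordered lexicographically. Update $t$ is a pair $(x_t,\Delta_t)$ with $\Delta_t=\pm1$, and no multiplicity ever becomes negative. Let $F$ be the final size. The stream is *$\alpha$-bounded* if it has at most $\alpha F$ insertions.

After the stream, the sketch receives a key $y$. It must estimate $R(y)$, the number of surviving items at most $y$. For every fixed $\alpha$-bounded stream and every fixed $y$, the error must be at most $\epsilon F$ with probability at least $2/3$. Space is the worst-case number of stored bits. Quantile queries reduce to rank queries by the usual amplification and binary search. Logarithms are base two.

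### 2.2 Quantile Sketch: Insertion-only Model

KLL [8] answers one rank query with constant probability using $O(1/\epsilon)$ keys. Gupta, Singhal, and Wu [6] use $O((L+\log n)/\epsilon)$ bits deterministically. Either sketch handles bounded deletions if insertions and deletions are sketched separately with precision $\epsilon/(2\alpha)$.

### 2.3 Quantile Sketch: Models with Deletions

KLL$^\pm$ [14] and the deterministic Dyadic SpaceSaving$^\pm$ [13] were designed for bounded deletions. The Dyadic Count Sketch (DCS) [12] allows arbitrary deletions, and Bulánek et al. [3] reduced its size to $O(L^{3/2}/\epsilon)$ words. They also proved a lower bound of roughly $\epsilon^{-1}L\log(\epsilon n)$ bits for unrestricted deletions. The exponent $3/2$ is optimal for matrix-factorization methods [3, 9], but those results do not constrain general algorithms.

| Sketch | Bits, up to $\mathrm{polylog}(nL)$ | Model |
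|---|---|---|
| KLL [8]; Gupta et al. [6] | $L/\epsilon$ | Insertion-only |
| KLL$^\pm$ [14] | $\alpha^{3/2}L/\epsilon$ | Bounded deletions |
| Two insertion-only sketches | $\alpha L/\epsilon$ | Bounded deletions |
| DCS [3, 12] | $L^{3/2}/\epsilon$ | Turnstile |
| Uniform sample of survivors | $L/\epsilon^2$ | Turnstile |
| **Theorem 1** | $(L+\alpha\mu)/\epsilon$ | Bounded deletions |

**Table 1: Space for one rank query.**

Several ingredients below are borrowed. Counting the updates that follow a sampled insertion comes from [4, 5]. Hashing prefixes at aligned depths comes from z-fast tries [1]. The scale $\sqrt L$ is that of two-message string comparison, and our chain-rule arguments over prefixes follow augmented indexing; see [10] for both. Conditional variance was used for streaming lower bounds in [2], and it was decomposed across coordinates in [11].

## 3 THE RANK SKETCH

The sketch keeps a sample of the survivors, storing only parts of their keys. For small $\epsilon$ this sample is too small to be accurate. A second structure therefore estimates the sampling error, which is then removed.

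### 3.1 Basic Structure

Append a 0 to every stream key and a 1 to the query, so that ties do not occur. Pad the keys so that $L\ge16$ is a power of four. We may assume $\alpha\le n$.

Put $K=\sqrt L$ and $\lambda=\log(nL)$. The symbol $\lesssim$ hides a fixed power of $\lambda$. "With high probability" (w.h.p.) means with probability at least $1-(nL)^{-C}$ for a large constant $C$. All quantities are polynomially bounded in $nL$, so these failures are negligible in expectations.

Prefixes are viewed as nodes of a trie. A node is stored as a *fingerprint*, consisting of its depth and a random polynomial hash of $O(\lambda)$ bits. We only hash prefixes of stream keys and of the query, and their siblings. W.h.p. there are no collisions, and we analyze the algorithm as if there were none. Counters are kept to $O(\lambda)$ bits of precision.

We count $F$ exactly and run one copy for each power of two $\hat F\le n$. A copy stops if it exceeds its space allowance. The query uses the copy with $\hat F\le F<2\hat F$, which sees at most $N=4\alpha\hat F$ updates. Let $P$ be a sufficiently large power of $\lambda$, which is not hidden by $\lesssim$. Set

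$$w=\max\Big\{1,\Big\lfloor\frac{\epsilon\hat F}{\mu P}\Big\rfloor\Big\},\qquad s=\frac Nw\le\frac{8P\alpha\mu}{\epsilon}.$$

Let $H$ be the largest power of two at most $\max\{1,\epsilon\hat F/(wP)\}$. Then $H\le2\mu\le K$.

### 3.2 Sampling Inserts and Deletes

Pair each deletion with the latest unpaired insertion of the same key. The unpaired insertions are the *survivors*.

Sample each insertion independently with probability $1/w$. For a sampled insertion, store its time, its fingerprint, and the net count of its key from that insertion onward. This count first reaches zero at the paired deletion, which we also call sampled. Thus membership in the set $\Lambda$ of sampled updates is known on arrival.

Define $b_t=\mathbf 1[x_t<y]$ and $\omega_t=\Delta_t(1-w\mathbf 1[t\in\Lambda])$. Then

$$R(y)=w\cdot\#\{\text{sampled survivors below }y\}+\sum_t\omega_tb_t.\tag{1}$$

Distinct pairs and survivors are sampled independently. Hence, for fixed coefficients $f_t$,

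$$\mathbb E\Big(\sum_t\omega_tf_t\Big)^2=(w-1)\Big(\sum_{\text{survivors }t}f_t^2+\sum_{\text{pairs }(t,t')}(f_t-f_{t'})^2\Big).\tag{2}$$

### 3.3 Marks and Anchors

Both terms of (1) use the following *marking process*. It runs on a trie of any arity whose depth $h\le L$ is a power of two.

Initially only the root is marked. The *anchor* of an arriving key is its deepest marked prefix. Independently with probability $p$, the key becomes a *pivot*. A pivot with anchor depth $a$ marks its prefixes at the depths

$$2^j\big(\lfloor a/2^j\rfloor+1\big)\le h,\qquad j=0,\dots,\log h.$$

A key *crosses* a node $v$ if it passes through $v$ and its anchor is a proper ancestor of $v$.

**Lemma 1.**
*(a) At most $\log h+1$ pivots cross any node.*
*(b) The number of keys crossing a node is at most $(\log h+1)/p$ in expectation, and $O(\lambda/p)$ w.h.p.*
*(c) If a key has anchor depth $a$, there are at most $\log h+2$ positions $e>a$ at which it first differs from some earlier pivot.*

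*Proof.* (a) Let $v$ have depth $d$, and let a crossing pivot have anchor depth $a$. Take the largest $j$ such that $(a,d]$ contains a multiple of $2^j$. That multiple is unique, and the pivot marks its prefix at that depth. The next crossing pivot therefore has a smaller $j$.

(b) Whether a key crosses $v$ is determined before its coin is tossed. By (a), at most $\log h+1$ of these coins succeed.

(c) Call the key $x$. Suppose it first differs from an earlier pivot at $e>a+1$. Let $v$ be that pivot's prefix of depth $e$, and let $z$ be the first pivot through $v$. Nothing at or below $v$ was marked when $z$ arrived. Its anchor was therefore a prefix of $x$, of depth at most $a$. So $z$ crosses the prefix of $x$ at depth $a+1$. Different positions $e$ give different pivots $z$, and (a) applies. ∎

### 3.4 Comparing the Sample with the Query

**Lemma 2.** *Using $\lesssim s+PL/\epsilon$ bits, we can determine $b_t$ for all but $\lesssim H$ sampled survivors in expectation. If $H=1$, we determine all of them.*

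*Proof.* Split each key into $H$ equal segments, which gives a trie of depth $H$. For each $j=1,\dots,\lfloor\log n\rfloor+1$, run $O(\lambda)$ independent marking processes of rate $2^{-j}$ on the sampled insertions.

A sampled insertion selects each segment $i$ independently with probability $\max 1/(i-a)$. The maximum is over its anchor depths $a<i$ in these processes, and is zero if there are none. W.h.p. it selects $\lesssim1$ segments, and we store their indices. If $H=1$, it always selects the whole key.

Its *payload* consists of the selected segments and the fingerprints of its $H$ prefixes. Write the payload as a fixed-length vector $v_t$ over a prime field of size between $n+1$ and $2n+2$. Let $M\lesssim\hat F/w$ bound the number of sampled survivors w.h.p. We maintain

$$\sum_t t^rv_t,\qquad 0\le r<M,$$

over the sampled insertions not yet deleted. A sampled deletion supplies the key, so its partner's payload can be recomputed and subtracted. At the end the surviving times are known, and a Vandermonde system recovers their payloads. The space is $\lesssim s+ML/H\lesssim s+PL/\epsilon$.

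For a sampled survivor, the fingerprints identify the first node $c$ on its path that is off the path of $y$. Let $c$ have depth $i$. If any sampled survivor through $c$ selected segment $i$, all sampled survivors through $c$ are decided.

For a process $\pi$, let $X_\pi(c)$ count the crossings of nodes on $y$'s path by sampled insertions through $c$. Put

$$\Gamma(c)=\sum_\pi 2p_\pi X_\pi(c),$$

where $p_\pi$ is the rate of $\pi$. Lemma 1(b) gives $\mathbb E\sum_c\Gamma(c)\lesssim H$.

Consider the $k$-th sampled insertion through $c$, where $2^{j-1}\le k<2^j$. A process of rate $2^{-j}$ has no pivot among the first $2^j-1$ such insertions with probability at least $1/4$. W.h.p. such a process $\pi$ exists for every $c$ and $j$. In it, the first $k$ insertions have anchors above $c$, at nondecreasing depths $a_1,\dots,a_k$. The $r$-th crosses $i-1-a_r$ nodes on $y$'s path. Consequently,

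$$i-1-a_k\le X_\pi(c)/k\le\Gamma(c).$$

Every sampled insertion through $c$ thus selects segment $i$ with probability at least $1/(1+\Gamma(c))$. If $m$ of them survive, the expected number undecided is at most

$$m\Big(\frac{\Gamma(c)}{1+\Gamma(c)}\Big)^m\le\Gamma(c).$$

Summing over $c$ finishes the proof. ∎

### 3.5 Correcting the Sample

We now estimate $\sum_t\omega_tb_t$. Run a new, independent marking process of rate $1/w$ on *all* updates, in the binary trie. From here on, pivots and anchors refer to this process. Let $a_t$ be the anchor depth of update $t$.

Each pivot stores its anchor. Each mark stores the sum of $\omega_t$ over the updates anchored there. Each mark other than the root also stores its *owner*, the pivot that first marked it. There are three further components.

**Records.** For $a<d$, let $I(a,d)$ be the smallest dyadic interval $(\mathrm{lo},\mathrm{hi}]$ containing the positions $a+1,\dots,d$. A record is indexed by a dyadic interval $I$ with $|I|\le K$ and a node $c$ of depth $\mathrm{hi}(I)$. It is created on first use and holds a sum and a clock, both initially zero.

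Update $t$ *belongs* to $(I,c)$ if $x_t$ first differs from $c$ at a position $d>a_t$ with $I(a_t,d)=I$. To *credit* $t$ with an amount $v$, add $v\cdot\mathbf 1[x_t<c]$ to the record's sum. If $t$ is a pivot, also save a *note* containing $t$ and the fingerprint of its prefix of depth $d$. Duplicate notes are discarded.

**Guides.** A pivot $z$ is a guide during the next $N/K$ updates. For each power of two $B\le K$, it keeps a *$B$-list*. This contains the fingerprints of its prefixes whose depths are multiples of $B$ within distance $4BK$ of $a_z$. A guide *covers* $(I,c)$ if it passes through $c$ and its 1-list includes every depth in $[\mathrm{lo}(I),\mathrm{hi}(I)]$.

**Tickets.** Update $t$ issues a ticket for each $d>a_t$ with $|I(a_t,d)|\le K$. Its priority $q_t(d)$ is the largest of the following values:

- $1/|I(a_t,d)|$;
- $1/B$, whenever $d\in(rB,(r+1)B]$, the $B$-list of some current guide includes both endpoints, and $x_t$ first differs from that guide inside this interval.

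The values of the first kind are bounded by a harmonic series. By Lemma 1(c), for each $B$ at most $\log L+3$ intervals of the second kind contain a position beyond $a_t$. Therefore, always,

$$\sum_dq_t(d)\le Q\quad\text{for some }Q=O(\log^2L).\tag{3}$$

Draw $u_t$ uniformly from $\{1,\dots,w\}$. The ticket stores the fingerprint of $x_t$ at depth $d$, together with $t,a_t,\Delta_t,u_t,q_t(d)$ and whether $t$ is sampled or a pivot.

At age $\tau$ the ticket has *cost* $\rho=\tau/(Nq_t(d))$. It is kept while $\rho\le1/u_t$. If $t$ is sampled or a pivot, it is kept while $\rho\le1$. For $\rho\le1$ its *value* is

$$\Delta_t\Big(\frac{\mathbf 1[u_t\rho\le1]}{\Pr[u_t\rho\le1]}-w\mathbf 1[t\in\Lambda]\Big),\tag{4}$$

where the probability is over $u_t$ alone. Over $u_t$, the value has mean $\omega_t$ and variance at most $2w\rho$. It is zero whenever the ticket has already been discarded.

**Algorithm 1: Processing update $t$**

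1. Find the anchor and add $\omega_t$ to its counter. Issue the tickets.
2. For each $(I,c)$ to which $t$ belongs and which a current guide covers, credit $t$ *immediately* with $\omega_t$ and set the clock to $t$.
3. If $t$ is a pivot, place its marks and make it a guide. Then *visit* each $(I,c)$ such that $c$ is on its path and has a marked ancestor of depth in $[\mathrm{lo}(I),\mathrm{hi}(I))$. A visit finds the live tickets, issued after the record's clock, that show an update belonging to the record. It credits each with its value and sets the clock to $t$.

The visitor recognizes a ticket by comparing its fingerprint with the sibling of the visitor's own prefix at that depth. The query $y$ makes the same visits one step after the last update.

**Lemma 3.** *An update $t$ belonging to $(I,c)$ is considered exactly once for that record. It is either credited immediately, or its ticket, if still live, is credited by the first later pivot or query through $c$.*

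*Proof.* An immediate credit advances the clock, so it is not repeated. Suppose $t$ is not credited immediately. Its anchor is a marked ancestor of $c$ in the required range, so the next pivot or query through $c$ visits the record. No immediate credit can advance the clock before then, because its covering guide would precede $t$ and would have covered the record at time $t$. The visit therefore examines $t$ and then moves the clock past it. ∎

### 3.6 Estimating Ranks

Call an update *near* if its anchor is on $y$'s path, and *far* otherwise.

**Near updates.** Let $d_t$ be the first position where $x_t$ differs from $y$, and put $I_t=I(a_t,d_t)$. If $|I_t|>K$, set $\rho_t=\infty$. Otherwise $t$ belongs to exactly one record $(I_t,c_t)$ on $y$'s path. Let $\tau_t$ be the time from $t$ until the next pivot or query through $c_t$. Set $\rho_t=0$ if $t$ is credited there immediately, and $\rho_t=\tau_t/(Nq_t(d_t))$ otherwise.

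Call $t$ *resolved* if $\rho_t\le1$. By Lemma 3, the records on $y$'s path sum to an unbiased estimate of $\sum\omega_tb_t$ over the resolved updates. Far updates belong to none of these records.

**Far updates.** Move from a far update to the owner of its anchor, and repeat until reaching a near pivot $z$. The update is then in the *group* of $z$. Every step stays in the same subtree off $y$'s path, so $b_t=b_z$. The counters at the marks give the total of $\omega_t$ in each group.

We try to learn $b_z$ in two ways. First, a note for $z$ may name a sibling of a prefix of $y$, which reveals $b_z$. Every resolved pivot has such a note. Second, we run an independent sample $\Lambda'$ with the structure of Lemma 2, also storing the anchor of each sampled insertion. Any decided survivor of $\Lambda'$ in the group reveals $b_z$.

Let $\mathcal U$ be the set of near pivots for which both methods fail. The correction is

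$$\widehat C=\sum_{\text{records on }y\text{'s path}}(\text{record sum})+\sum_{\text{near pivots }z\notin\mathcal U}b_z\sum_{t\in\mathrm{group}(z)}\omega_t .$$

### 3.7 Error in the Correction

The next lemma is the source of the exponent $1/4$.

**Lemma 4.** *Always, $\sum_{\text{near pivots}}\min\{1,\rho_t\}\lesssim K$. Moreover, $\mathbb E\sum_{\text{near updates}}\min\{1,\rho_t\}\lesssim Kw$.*

*Proof.* Neither nearness nor $\rho_t$ depends on the coin that makes $t$ a pivot. The second claim thus follows from the first.

If $|I_t|\ge2$, then $t$ crosses $y$'s prefix at the midpoint of $I_t$. If $|I_t|=1$, it crosses the sibling of $y$'s prefix at depth $d_t$. By Lemma 1(a), at most $\log L+1$ near pivots share an interval. There are $O(L/K)=O(K)$ dyadic intervals longer than $K$, so their pivots contribute $\lesssim K$.

Now fix a length $g\le K$ and consider only near pivots with $|I_t|=g$. Their intervals are equal or disjoint. A pivot with a deeper interval than $I_t$ passes through $c_t$. Call such a pivot a *leader* of $t$ if it is a guide at time $t$.

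*Pivots without a leader.* Give each the time interval $[t,\,t+\min\{\tau_t,N/K\})$. Suppose the intervals of $t<t'$ overlap. Since $t'<t+\tau_t$, the interval $I_{t'}$ is not deeper than $I_t$. Since $t$ is a guide at time $t'$, the interval $I_t$ is not deeper than $I_{t'}$. Hence $I_t=I_{t'}$, and every time is covered at most $\log L+1$ times. As $q_t(d_t)\ge1/K$,

$$\sum\min\{1,\rho_t\}\le\frac KN\sum\min\{\tau_t,N/K\}\lesssim K.$$

*Pivots with a leader.* Let $z(t)$ be a leader with the shallowest interval, and put $G_t=\mathrm{hi}(I_{z(t)})-\mathrm{hi}(I_t)$. If $G_t\le K$, this leader covers $(I_t,c_t)$, so $\rho_t=0$.

Otherwise let $B\le K$ be the least power of two at least $G_t/K$. The key $x_t$ first differs from the leader at $d_t$. The aligned interval of length $B$ containing $d_t$ has both endpoints within $G_t+g+B\le3BK$ of the leader's anchor depth. Hence $q_t(d_t)\ge1/B$. In either case,

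$$\rho_t\le\frac{2\tau_tG_t}{NK}.\tag{5}$$

Give $t$ the rectangle $[t,t+\tau_t)\times(\mathrm{hi}(I_t),\,\mathrm{hi}(I_t)+G_t]$ in the time–depth plane. Suppose the rectangles of $t<t'$ meet. As before, $I_{t'}$ is not deeper than $I_t$.

Suppose it is shallower. Because the depth ranges meet, $z(t')$ has a deeper interval than $I_t$, and so passes through $c_t$. It arrives before $t'<t+\tau_t$, so it must precede $t$. Then $t$ is also a guide at time $t'$. This makes $t$ a shallower leader than $z(t')$, a contradiction.

Again $I_t=I_{t'}$, so each point is covered at most $\log L+1$ times. Thus $\sum\tau_tG_t\lesssim NL$, and (5) sums to $\lesssim L/K=K$. Finally, sum over the $O(\log L)$ values of $g$. ∎

**Lemma 5.** $\mathbb E\big(\widehat C-\sum_t\omega_tb_t\big)^2\lesssim Kw^2$.

*Proof.* The noise from the independent variables $u_t$ has variance at most $2w\,\mathbb E\sum_{\text{resolved}}\rho_t\lesssim Kw^2$.

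The remaining error is $\sum\omega_tf_t$. Here $f_t=b_t$ for unresolved near updates and for members of groups of pivots in $\mathcal U$, and $f_t=0$ otherwise. These coefficients are independent of $\Lambda$. By (2), it suffices to show that the expected number of survivors with $f_t\ne0$ and pairs with $f_t\ne f_{t'}$ is $\lesssim Kw$. Lemma 4 handles all those involving an unresolved near update. It also gives $|\mathcal U|\lesssim K$.

*Survivors.* W.h.p., every group with $m\ge C\lambda w$ survivors has at least $m/(2w)$ of them in $\Lambda'$, for a large constant $C$. For a pivot in $\mathcal U$, all these are undecided. By Lemma 2, the groups of pivots in $\mathcal U$ hold $\lesssim Kw+Hw\lesssim Kw$ survivors in expectation.

*Pairs.* Let $t<t'$ be paired. We claim that if $t$ is far, then $t'$ is in the same group. Let $v$ be the anchor of $t$. Every deeper mark on $x_t$ is placed at time $t$ or later, by a pivot whose anchor is a prefix of $x_t$ at or below $v$. By induction on the time of marking, all these marks lead to the same group as $v$. This proves the claim.

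In each remaining pair with $f_t\ne f_{t'}$, therefore, $t$ is near and $t'$ is in the group of some $z\in\mathcal U$. Then $t$ crosses the first node of $z$'s path that is off $y$'s path. By Lemma 1(b), w.h.p. there are $\lesssim|\mathcal U|w\lesssim Kw$ such pairs. ∎

### 3.8 Space Bound

W.h.p. there are $\lesssim s$ pivots and marks. The other components are bounded as follows.

- *Guides.* There are $\lesssim s/K+1$ at any time, each with $\lesssim K$ fingerprints.
- *Records.* For each length $g$, cut the trie formed by the pivots at the multiples of $g$. Every record lies at the bottom of a piece containing a mark. A piece has at most one more bottom node than it has branching nodes. There are $\lesssim s$ marks and branching nodes in total, and hence $\lesssim s$ records.
- *Notes.* A note made during the stream names a child of a branching node, together with a pivot crossing that child. Lemma 1(a) bounds their number by $\lesssim s$. The query adds at most one note per pivot.
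- *Tickets.* Put $\kappa_t=1/u_t+\mathbf 1[t\text{ is a pivot}]+\mathbf 1[t\in\Lambda]$, so that $\mathbb E\kappa_t\lesssim1/w$. By (3), an update of age $\tau\ge1$ has at most $\min\{L,QN\kappa_t/\tau\}$ tickets. Separate the three terms of $\kappa_t$, and separate insertions from deletions. This gives a constant number of sums of independent variables in $[0,L]$, each with mean $\lesssim s$. By Chernoff's bound, w.h.p. there are $\lesssim s+L$ tickets at all times.

Together with Lemma 2, the space is $\lesssim P\Phi$.

We evaluate the first term of (1) using the decided survivors. The expected error is zero if $H=1$, and $\lesssim wH\le\epsilon F/P$ otherwise. For the second term there are three cases:

- If $w=1$, it vanishes.
- If $\mu=1/\epsilon$, we omit it. By (2), its mean square is at most $(w-1)F\le\epsilon^2F^2/P$.
- Otherwise we use $\widehat C$, whose mean squared error is $\lesssim Kw^2\le(\epsilon F/P)^2$.

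For sufficiently large $P$, Markov's inequality gives total error at most $\epsilon F$ with probability $9/10$.

Finally, suppose no key is inserted twice, so that $\log n=O(L)$. For each guess $\hat F$, first subsample keys by a pairwise independent hash, at a rate $p=\Theta(\min\{1,C/(\epsilon^2\hat F)\})$ with $C$ a large constant. By Chebyshev's and Markov's inequalities, with probability $0.9$ the correct guess gives an $O(\alpha)$-bounded stream of length $O(\alpha/\epsilon^2)$ that preserves $F$ and $R(y)$ within $\epsilon F/2$ after scaling by $1/p$. Run the sketch above on this stream with precision $\epsilon/4$.

A guess may skip the first $\lfloor1/(100p)\rfloor$ updates, since with probability $0.99$ none of them is retained. It may be dropped after $4\alpha\hat F$ updates. Only $O(\log(2\alpha/\epsilon))$ guesses are then active at once, each needing $O(L)$ further bits. We have proved the following.

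**Theorem 1.** *For every $\alpha\ge1$ and $0<\epsilon<1$, there is a rank sketch for $\alpha$-bounded streams of at most $n$ updates that uses $\Phi\cdot\mathrm{polylog}(nL)$ bits. If no key is inserted twice, $\Phi\cdot\mathrm{polylog}(\alpha L/\epsilon)$ bits suffice for every $n$.*

## 4 LOWER BOUND

We construct a stream in which about $k\le\sqrt L$ survivors leave the query's path at different depths. A small sketch knows almost nothing about either key at each point of departure. We show that these uncertainties add up to variance $\Omega(k)$.

Notation in this section is independent of Section 3. We write $\mathrm I$ for mutual information. We use Pinsker's inequality, the chain rule, and the fact that $\sum_r\mathrm I(X_r;W\mid A)\le \mathrm I((X_r)_r;W\mid A)$ when the $X_r$ are independent given $A$.

### 4.1 The Hard Stream

Round $L$ down to a power of four, and assume it is large. Fix a power of two $k\le\sqrt L$ and integers $m\ge2^{12}$ and $D\ge1$. Put

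$$\ell=\frac L{4k}\ge\frac k4,\qquad J=\log k+10,\qquad D_j=2^{J-j}D.$$

All the following random choices are independent.

**Clusters.** Each cluster $d\le D_0$ has a uniform center $y_d\in\{0,1\}^L$ and a uniform even offset $o_d\in[L/4,L/2)$. For $1\le i\le k$, its *window $i$* consists of the $\ell$ positions after $o_d+(k-i)\ell$. Window 1 is the deepest.

**Slots.** Slot $(d,i)$ has a *cut* $p_{d,i}=o_d+(k-i)\ell+e$, where $e$ is a uniform even integer in $[0,\ell/2)$. Its key $x_{d,i}$ consists of the first $p_{d,i}$ bits of $y_d$, followed by fresh random bits. Its *label* $T_{d,i}$ equals $j\in\{0,\dots,J\}$ with probability $2^{j-J-2}$, and equals $*$ with probability $1/4$. Otherwise it equals $\infty$, which has probability above $1/4$.

**Background.** For each $i$, the list $Z_i$ contains independent uniform keys. Its length is uniform in $\{m+1,\dots,2m\}$.

The insertions occur in stages $j=0,\dots,J$, each with rounds $i=1,\dots,k$. Round $(j,i)$ inserts the keys $x_{d,i}$ with $d\le D_j$ and $T_{d,i}=j$. In stage $J$ it also inserts those with $d\le D$ and label $*$. In stage 0 it also inserts $Z_i$. Each round is presented in sorted order.

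Afterwards, everything is deleted in sorted order except the background and the keys $x_{1,i}$ with label $*$. The query is $y=y_1$.

It is convenient to truncate comparisons. Let $\xi_i$ indicate that $x_{1,i}\le y$ when both are cut off at the end of window $i$ of cluster 1. Let $R'$ be the sum of $\xi_i$ over surviving slots, plus the number of background keys at most $y$ when compared on their first $L/4$ bits. Then

$$\Pr[R'\ne R(y)]\le k2^{-\ell/2}+2mk2^{-L/4}.\tag{6}$$

Fix a deterministic algorithm with $s$ bits of state, whose transition rule may depend on the round. Let $M_j$ be its state after stage $j$. The states up to $M_j$ are unchanged by permuting the clusters $1,\dots,D_j$.

### 4.2 Decomposing the Error

Let $\mathcal F_0$ reveal all centers, offsets, and cuts, the set of surviving slots, the deleted slots with their keys, and $M_0,\dots,M_J$. This determines the algorithm's answer.

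Let $\eta_i$ consist of the labels of the deleted slots in window $i$, the list $Z_i$, and $x_{1,i}$ if it survives. Let $\mathcal F_i$ reveal $\mathcal F_0$ and $\eta_1,\dots,\eta_i$. Since $\mathcal F_k$ determines $R'$,

$$\mathbb E(\text{answer}-R')^2\ge\mathbb E\,\mathrm{Var}(R'\mid\mathcal F_0)=\sum_{i=1}^k\mathbb E\,\mathrm{Var}\big(\mathbb E[R'\mid\mathcal F_i]\,\big|\,\mathcal F_{i-1}\big).\tag{7}$$

Fix $i$ and condition on $T_{1,i}=*$. Write $x=x_{1,i}$ and $p=p_{1,i}$. Let $h$ and $\sigma$ be the two bits following position $p$ in $x$ and in $y$, respectively. Let $W_j$ be the state just before round $(j,i)$. Define the *summary* $S$ to consist of:

- the states $W=(W_0,\dots,W_J)$ and $M_0,\dots,M_J$;
- the deleted slots in windows $i,\dots,k$, with their keys;
- the surviving slots in these windows, with their cuts;
- the offset $o_1$ and the prefix $y_{\le p}$.

The summary is determined by $\mathcal F_{i-1}$. For $X\in\{h,\sigma\}$, let $\delta_i(X)$ be the expected total variation distance between the law of $X$ given $S$ and the uniform law on two bits.

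**Lemma 6.** *The $i$-th term of (7) is at least $\big(1-8\delta_i(h)-8\delta_i(\sigma)\big)/1024$.*

*Proof.* Given everything in $\mathcal F_0$ except the states, the variables $\eta_1,\dots,\eta_k$ are independent. The laws of $\eta_i,\dots,\eta_k$ depend only on data included in $S$. Revealing the states and $\eta_{<i}$ conditions these variables on the event that, for every $j$, rounds $(j,i),\dots,(j,k)$ take $W_j$ to $M_j$. Their joint law given $\mathcal F_{i-1}$ thus depends only on $S$.

Apart from $\xi_i$, the contributions of $\eta_i,\dots,\eta_k$ to $R'$ involve $y$ only through $y_{\le p}$. Writing $u=y_{>p}$, we obtain

$$\mathbb E[R'\mid\mathcal F_i]=A_0+\xi_i(x,u)+g(S,\eta_i),$$

where $\mathcal F_{i-1}$ determines $A_0$ and $g$ does not depend on $u$. Denote the variance of this expression given $\mathcal F_{i-1}$ by $V(S,u)$.

Call $S$ *good* if, given $S$, every value of $h$ and every value of $\sigma$ has probability at least $1/8$. By Markov's inequality, $S$ is good with probability at least $1-8\delta_i(h)-8\delta_i(\sigma)$.

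Fix a good $S$. Let $u$ begin with $00$ and $u'$ with $10$. The difference $\xi_i(x,u')-\xi_i(x,u)$ equals 1 when $h=01$ and equals 0 when $h=11$. Its variance is therefore at least $1/16$. The term $g$ cancels in this difference, so

$$V(S,u)+V(S,u')\ge1/32.$$

Each of $\sigma=00$ and $\sigma=10$ has probability at least $1/8$, so $\mathbb E[V\mid S]\ge1/256$. Multiply by $\Pr[T_{1,i}=*]=1/4$. ∎

### 4.3 The Bits of the Query

**Lemma 7.** *For every $i$, $\delta_i(\sigma)=O\big(\sqrt{Js/(Dk)}\big)$.*

*Proof.* Start with the unconditioned distribution. Let $Y_d$ be the bits of $y_d$ in its window $i$. Let $A$ reveal all offsets, the bits of each center before its window $i$, and $Z_i,\dots,Z_k$. For windows $i,\dots,k$, let it also reveal all labels and the cuts and keys of the inserted slots.

Given $A$, the strings $Y_d$ with $d\le D$ and $T_{d,i}=\infty$ are independent and uniform. The tuple $W$ has $(J+1)s$ bits. By symmetry among the first $D$ clusters,

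$$\mathrm I(Y_1;W\mid A,\,T_{1,i}=\infty)\le4(J+1)s/D.$$

Condition on $T_{1,i}=\infty$. The location of $p$ within its window is uniform over $\ell/4$ values spaced two apart, and is independent of $(A,W,Y_1)$. Also, $\sigma$ is uniform given $(A,p,y_{\le p})$. The chain rule gives

$$\mathrm I(\sigma;A,W,p,y_{\le p})\le\frac{16(J+1)s}{D\ell}.$$

Now change $T_{1,i}$ from $\infty$ to $*$. This first affects round $(J,i)$, so $W$ is unchanged. The resulting summary is a function of $(A,W,p,y_{\le p})$ and the fresh suffix of $x$. Data processing, Pinsker's inequality, and $\ell\ge k/4$ give the claim. ∎

### 4.4 The Bits of the Survivor

By stage $J$, the algorithm may recognize cluster 1 and know roughly which bits of $x$ matter. We show that this does not help it. The key can be moved back one stage at a time, with little effect on the law of $(S,h)$, until it looks like a background key.

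**Lemma 8.**
$$\frac1k\sum_i\delta_i(h)\le2^{-10}+O\Big(J\sqrt{\frac s{Dk}}+\sqrt{\frac s{mkL}}\Big).$$

*Proof.* Let $\mathcal H_j$ be the experiment in which $T_{1,i}=j$, but $x$ is still treated as a survivor. The pair $(S,h)$ has the same law in $\mathcal H_J$ as it has given $T_{1,i}=*$. Changing this law by total variation distance $\gamma$ changes $\delta_i(h)$ by at most $2\gamma$.

*Moving back one stage.* Fix $j\ge1$ and start with the unconditioned distribution. Call a slot *ambiguous* if its cluster is at most $D_j$ and its label is $j-1$ or $j$. Let $E$ reveal all random choices except which of these two labels each ambiguous slot has. Given $E$, those labels are independent, and each equals $j$ with probability $2/3$.

Let $T_{<i}$ denote the labels in windows before $i$. For every value $e$ of $E$,

$$\sum_{(d,i)\text{ ambiguous}}\mathrm I(T_{d,i};M_{j-1},M_j\mid T_{<i},E=e)\le2s.$$

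Each window has $3D/8$ ambiguous slots in expectation. Averaging, and using symmetry among the first $D_j$ clusters, gives

$$\frac1k\sum_i\mathrm I\big(T_{1,i};E,T_{<i},M_{j-1},M_j\,\big|\,(1,i)\text{ ambiguous}\big)\le\frac{16s}{3Dk}.$$

In $\mathcal H_j$ and $\mathcal H_{j-1}$, the pair $(S,h)$ is the same function of $(E,T_{<i},M_{j-1},M_j)$. Indeed, $E$ determines $h$, the deleted and surviving slots, and the input of every stage other than $j-1$ and $j$. The labels $T_{<i}$ determine the input of those two stages before round $i$.

By Pinsker's inequality, the two laws of $(S,h)$ are at distance $O(\sqrt{s/(Dk)})$ on average over $i$. Summing over $j$ takes us from $\mathcal H_J$ to $\mathcal H_0$.

*Stage zero.* In $\mathcal H_0$, condition on no other slot of cluster 1 having label 0. This changes the law by at most $k2^{-J-2}=2^{-12}$.

Let $\mathcal O$ be the data of all the other clusters. The key $x$ is uniform and independent of $p$, $\mathcal O$, and the background. Given $(p,x_{\le p})$, the remaining data of cluster 1 are independent of $x$, $\mathcal O$, and the background. Hence $S$ can be generated, using fresh randomness, from

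$$S'=(p,\;x_{\le p},\;M_0,\;\mathcal O,\;Z_{<i}).$$

Now let $x$ be the first key of $Z_i$, instead of an additional key in that round. This shifts the number of other background keys by one, and changes the law of $(S',h)$ by at most $1/m\le2^{-12}$. The law of $(\mathcal O,Z_1,\dots,Z_k,M_0)$ is now the same for every $i$, so

$$\sum_i\mathrm I(Z_i;M_0\mid\mathcal O,Z_{<i})\le s.$$

The first $m$ keys of $Z_i$ are independent and play symmetric roles. Thus $\mathrm I(x;M_0\mid\mathcal O,Z_{<i})$ is at most $s/(mk)$ on average over $i$.

Finally, $p$ is even, is independent of these variables, and takes each value with probability at most $8/L$. By the chain rule over pairs of bits, $\mathrm I(h;S')$ is at most $8s/(mkL)$ on average. Pinsker's inequality completes the proof. ∎

### 4.5 Space Bound

Lemmas 6–8 give a constant $c_1>0$ such that

$$s\le c_1\min\{Dk/J^2,\;mkL\}\quad\Longrightarrow\quad\mathbb E(\text{answer}-R')^2\ge k/2048.\tag{8}$$

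Fixing the random bits, separately for each round, extends (8) to randomized algorithms.

Let $\alpha\le L$ and $2^{-c\sqrt L}\le\epsilon\le c$, for a sufficiently small constant $c$. This range forces $L$ to be large. Let $k$ be the largest power of two at most $\min\{\sqrt L,\,2^{-40}\epsilon^{-2}\}$. Suppose first that $\alpha\ge4J$, and set

$$m=\Big\lfloor\frac1{256\,\epsilon\sqrt k}\Big\rfloor,\qquad D=\Big\lfloor\frac{\alpha m}{2J}\Big\rfloor.$$

Then $m\ge2^{12}$, $D\ge2m$, and $mk=\Theta(\mu/\epsilon)$. Also $mk\le F\le3mk$.

The expected number of inserted slots is $(J+2)Dk/4$. By Chernoff's bound, the number is at most $JDk$ except with probability $e^{-\Omega(1/\epsilon)}$. In that case there are at most $JDk+2mk\le\alpha mk$ insertions. The stream is then $\alpha$-bounded and has at most $\alpha/\epsilon^2$ updates.

Every key ends in at least $L/4$ fresh bits, so such a stream repeats a key with probability at most $(\alpha mk)^22^{-L/4}$. These failures and the one in (6) have total probability at most $\epsilon^2$.

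Take the median of $O(\log(1/\epsilon))$ copies of any valid sketch, reducing its failure probability to $\epsilon^2$. Clip the answer to $[0,3mk]$. Its mean squared error for $R'$ is at most

$$3\epsilon^2(3mk)^2\le 27k/65536<k/2048.$$

By (8), the copies together use $\Omega(\alpha mk/J^3)$ bits. One sketch therefore uses

$$\Omega\Big(\frac{\alpha\mu}{\epsilon\,\log^3L\,\log(1/\epsilon)}\Big)\text{ bits}.$$

The term $L/\epsilon$ follows from the standard encoding argument. Insert any set of $\lfloor1/(3\epsilon)\rfloor$ distinct keys. Rounded rank estimates are then exact, and $O(L/\epsilon)$ correct answers recover the set by binary search. Hence $O(\log(L/\epsilon))$ copies recover it with constant probability, and must hold $\Omega(L/\epsilon)$ bits. This also covers the case $\alpha<4J$, where $\Phi=O(L/\epsilon)$. We have proved the following.

**Theorem 2.** *There is a constant $c>0$ such that, for $1\le\alpha\le L$ and $2^{-c\sqrt L}\le\epsilon\le c$, every randomized rank sketch for $\alpha$-bounded streams uses $\Omega(\Phi/\log^4(L/\epsilon))$ bits. This holds even for streams of at most $\alpha/\epsilon^2$ updates in which no key is inserted twice and all insertions precede all deletions.*

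## 5 CONCLUSIONS

Theorems 1 and 2 determine the cost of bounded deletions for $\alpha\le L$ and the stated range of $\epsilon$, up to the stated logarithmic factors. When $\epsilon\le L^{-1/4}$, the optimal space equals that of $\epsilon^{-1}\max\{1,\alpha/L^{3/4}\}$ keys.

Three questions are not settled here. The first is the exact tradeoff for $\alpha>L$. The second is whether the factors of $\log n$ can be removed when keys repeat; when $n$ is exponential in $L$, they erase the improvement for such streams. The third is the optimal space for sketches that, like KLL$^\pm$, must be mergeable.
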